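# A short proof of the optimality of the NVI adaptive policy for a partially observed two-state replacement model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the theorem of Sernik and Marcus that the NVI adaptive policy is average cost optimal for a partially observed two-state replacement model. The hypotheses are that the unknown failure probability lies in a compact subset of (0,1) and that its estimates converge to it w.p.1. The proof is self-contained and rests on one optimal stopping problem. It also covers the parameters for which value iteration oscillates, where the original argument breaks down.

## 1. Introduction

We give an elementary proof of the main theorem of Sernik and Marcus [11]. That theorem concerns a two-state machine with noisy observations and an unknown failure probability, confined to a compact subset of (0,1). It asserts that the non-stationary value iteration (NVI) adaptive policy minimizes the long-run average cost whenever the parameter estimates are strongly consistent. We allow arbitrary tie-breaking, and we drop the standing assumption of [11] that replacements occur infinitely often.

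The NVI scheme goes back to [4]. It was used for average cost adaptive control in [1] and [7], under ergodicity conditions. For the replacement model, the optimality equation and the control limit are obtained in [5], and the certainty equivalent policy is shown to be optimal in [6]. Control limits for restart problems with no observations between restarts are studied in [3]. The only earlier argument we know for the NVI policy in this model is that of [11]. It takes the optimality equation from [5], restricts the process to countable invariant sets, classifies their states, and invokes the convergence theorem of [8] together with continuity results from other papers.

None of this machinery is needed here. The only outside tools are backward induction and Dini's theorem. An optimal stopping problem gives the optimality equation, its continuity in the parameter, and a formula for the value iterates. Where value iteration converges, a monotonicity bound then handles the varying estimates in two lines.

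Value iteration does not always converge in this model, contrary to [11, Lemma 4.2] (see Remark 4.1). It oscillates on an open set of parameters, where replacement at a fixed age is optimal, so a complete proof has to treat these parameters separately. We exhibit a bounded function of the replacement times that eventually increases by a fixed amount at every departure of the NVI policy from that age.

Several ingredients are borrowed. The discrepancy function is due to Mandl [9] and is also the starting point of [1] and [11]. The reduction of an average cost replacement problem to stopping problems is classical; see [2]. The use of a state reachable from everywhere in a fixed number of steps follows White [13]. Periodic behaviour of value iteration in finite models is analysed in [10], and Lemma 4.3 is a stochastic relative of the turnpike theorem for knapsack and renewal problems [12].

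Section 2 fixes the model. Section 3 compares the estimated and the true conditional probabilities. Section 4 defines the NVI policy and proves the theorem, and Section 5 concludes.

## 2. The Replacement Model

At time $t=0,1,\dots$ the machine is in state $x_t\in\{0,1\}=\{\text{good},\text{bad}\}$, and the controller chooses $u_t\in\{0,1\}=\{\text{produce},\text{replace}\}$.

- Producing costs $Cx_t$. A good machine then turns bad with probability $\theta$, and a bad one stays bad. Independently of this transition, the controller receives a signal $y_{t+1}\in\{0,1\}$ that equals $x_t$ with probability $q\in(1/2,1)$.
- Replacing costs $R$. The state $x_{t+1}$ is then bad with probability $\theta$, independently of the past and of the signal received in that period.

Thus $q$ is the $q_0$ of [11], and $q_1$ plays no role. The parameter $\theta$ ranges over a compact set $\Theta\subset(0,1)$, such as the one in [11, Remark 4.1], and we put $\delta=\min\Theta$. The costs satisfy $0<C<R$ and may be continuous functions of $\theta$. We usually suppress $\theta$ from the notation.

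Let $q_{ik}=q$ if $i=k$, and $q_{ik}=1-q$ otherwise. For $\rho\in[0,1]$ and $k=0,1$ define

$$
D_k(\rho)=(1-\rho)q_{0k}+\rho q_{1k},\qquad B_k(\rho)=\frac{\rho q_{1k}}{D_k(\rho)},\qquad T_k(\rho)=\theta+(1-\theta)B_k(\rho).
$$

Let $\rho_t$ be the conditional probability that $x_t=1$ given the observed history, with $\rho_0$ given. Under production, signal $k$ has conditional probability $D_k(\rho_t)\ge 1-q$, and Bayes' rule gives

$$
\rho_{t+1}=T_{y_{t+1}}(\rho_t)\ \text{ if }u_t=0,\qquad \rho_{t+1}=\theta\ \text{ if }u_t=1. \tag{1}
$$

With $\hat c(\rho,0)=C\rho$ and $\hat c(\rho,1)=R$, the average cost of a policy is

$$
J=\limsup_{n\to\infty}\frac1n\,E\sum_{t<n}\hat c(\rho_t,u_t).
$$

A policy is *average cost optimal* if it minimizes $J$ among all policies based on the observed history.

Write $Pf(\rho)=\sum_k D_k(\rho)f(T_k(\rho))$. Let $\xi_0,\xi_1,\dots$ be the process (1) when one always produces, and let $E_\rho$ denote expectation for $\xi_0=\rho$. Three facts are immediate.

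**(F1)** $E_\rho(1-\xi_j)=(1-\theta)^j(1-\rho)$.

**(F2)** $T_0$ and $T_1$ are strictly increasing, $\theta\le T_0\le T_1$, and $1-T_1(\rho)\le(1-\theta)(1-\rho)$.

**(F3)** The iterates $\alpha_j=T_1^j(\theta)$ and $\beta_j=T_0^j(\theta)$ increase strictly with $j$. If $\xi_0=\theta$, then $\beta_j\le\xi_j\le\alpha_j$.

## 3. The Parameter Estimates

Let $\theta_0\in\Theta$ be the true parameter, and let $\hat\theta_t\in\Theta$ be estimates computed from the history observed up to time $t$. No particular algorithm is assumed. The controller computes $\hat\rho_t$ from (1), starting at $\hat\rho_0=\rho_0$ and using $\hat\theta_t$ in the step from $t$ to $t+1$. From now on, $\rho_t$ denotes the solution of (1) for $\theta_0$.

**LEMMA 3.1** *Under any policy for which $\hat\theta_t\to\theta_0$ w.p.1, we have $E|\rho_t-\hat\rho_t|\to0$.*

PROOF. For $t\ge1$ we have $\hat\rho_t\ge\delta$, so $\Lambda_t=|\rho_t-\hat\rho_t|/\hat\rho_t$ is bounded. If $u_t=1$, then $\Lambda_{t+1}\le|\theta_0-\hat\theta_t|/\delta$. If $u_t=0$ and $y_{t+1}=k$, then

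$$
\rho_{t+1}-\hat\rho_{t+1}=(1-\theta_0)\big(B_k(\rho_t)-B_k(\hat\rho_t)\big)+(\theta_0-\hat\theta_t)\big(1-B_k(\hat\rho_t)\big).
$$

Divide by $\hat\rho_{t+1}\ge\max\{B_k(\hat\rho_t),\delta\}$, and use the identity

$$
\frac{|B_k(\rho_t)-B_k(\hat\rho_t)|}{B_k(\hat\rho_t)}=\frac{q_{0k}}{D_k(\rho_t)}\,\Lambda_t .
$$

Signal $k$ has conditional probability $D_k(\rho_t)$, and $q_{00}+q_{01}=1$. Hence

$$
E\Lambda_{t+1}\le(1-\theta_0)E\Lambda_t+E|\theta_0-\hat\theta_t|/\delta .
$$

The last term tends to $0$ by bounded convergence. Therefore $E|\rho_t-\hat\rho_t|\le E\Lambda_t\to0$. ■

## 4. The NVI Adaptive Policy

For each $\theta$, let $H_0=0$ and

$$
H_{t+1}(\rho)=\min\{C\rho+PH_t(\rho),\;R+H_t(\theta)\}. \tag{2}
$$

The function $h_t$ of [11] is our $H_{t+1}$. At time $t$, the *NVI adaptive policy* takes an action $u_t$ attaining the minimum in (2) for $\rho=\hat\rho_t$ and $\theta=\hat\theta_t$. Ties may be broken by any measurable rule.

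We first solve the problem with known parameter. Below, $\tau$ denotes a stopping time of the signals, which counts the production periods before a replacement. For $0\le\lambda\le C$ put

$$
w_n(\rho,\lambda)=\min_{0\le\tau\le n}E_\rho\sum_{j<\tau}(C\xi_j-\lambda).
$$

Backward induction gives $w_0=0$ and $w_{n+1}=\min\{0,\,C\rho-\lambda+Pw_n\}$, so each $w_n$ is continuous in $(\rho,\lambda,\theta)$. It is also concave in $\rho$: for fixed $\tau$ one may replace $\xi_j$ by $x_j$ in the expectation, which is therefore affine in $\rho$.

Since $C\xi_j-\lambda\ge-C(1-\xi_j)$, (F1) shows that truncating any $\tau$ at $n$ costs at most $C(1-\theta)^n/\theta$. So $w_n$ decreases uniformly to a continuous function $w$, concave in $\rho$, with

$$
w=\min\{0,\,C\rho-\lambda+Pw\},\qquad w(1,\lambda)=w(\rho,0)=0,\qquad w(\rho,C)=-\frac{C(1-\rho)}{\theta}. \tag{3}
$$

Let $F(\lambda)=R-\lambda+w(\theta,\lambda)$. The function $\min\{F(\lambda),C-\lambda\}$ is strictly decreasing on $[0,C]$, positive at $0$, and nonpositive at $C$. Let $V$ be its unique zero; by uniqueness and compactness, $V$ is continuous in $\theta$. Define $h(\rho)=w(\rho,V)$ and the discrepancies

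$$
\Phi(\rho,0)=C\rho+Ph(\rho)-h(\rho)-V,\qquad \Phi(\rho,1)=R+h(\theta)-h(\rho)-V .
$$

These are continuous in $(\rho,\theta)$.

**LEMMA 4.1** *For every $\theta$ and $\rho$, $\min_u\Phi(\rho,u)=0$. Moreover:*

*(a) If $\theta R\ge C$, then $h(\rho)=-C(1-\rho)/\theta$ and $\Phi(\cdot,0)=0$.*

*(b) If $\theta R<C$, then $V<C$ and $h(\theta)=V-R$. There is $\rho^*\in(\theta,1)$, with $C\rho^*\ge V$, such that $\Phi(\rho,0)=0$ for $\rho\le\rho^*$, while $\Phi(\rho,1)=-h(\rho)$ vanishes exactly for $\rho\ge\rho^*$.*

PROOF. Note that $F(C)=R-C/\theta$ and $\Phi(\rho,1)=F(V)-h(\rho)$.

In case (a), $V=C$ and $\Phi(\cdot,1)\ge0$. The remaining claims follow from (3) and (F1).

In case (b), $V<C$ and $F(V)=0$, so the first equation in (3) reads $\min_u\Phi=0$. The function $h\le0$ is concave, with $h(1)=0>V-R=h(\theta)$. Its zero set is thus an interval $[\rho^*,1]$ with $\rho^*>\theta$. To the left of $\rho^*$ we have $\Phi(\cdot,1)>0$, so $\Phi(\cdot,0)=0$ there, and by continuity also at $\rho^*$. This gives $C\rho^*=V-Ph(\rho^*)\ge V$. It also gives $\rho^*<1$, because $\Phi(1,0)=C-V>0$. ■

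Next let $e_n=H_n-nV-h$, with maximum $M_n$ and minimum $m_n$ over $[0,1]$. Then $e_0=-h\ge0$, and (2) becomes

$$
e_{n+1}(\rho)=\min\{\Phi(\rho,0)+Pe_n(\rho),\;\Phi(\rho,1)+e_n(\theta)\}. \tag{4}
$$

Since $\min_u\Phi=0$, we get $0\le m_n\le m_{n+1}\le M_{n+1}\le M_n$. An action $u$ attaining the minimum in (2) also attains it in (4) with $n=t$, and so

$$
\Phi(\rho,u)\le M_t-m_t. \tag{5}
$$

When $\theta R<C$, put $S_\tau=\sum_{j<\tau}(C\xi_j-V)$, $W_0=0$, and

$$
W_{n+1}=e_n(\theta)=R+H_n(\theta)-(n+1)V\ge0 .
$$

By (2), $H_{n+1}-(n+1)V=\min\{C\rho-V+P(H_n-nV),\,W_{n+1}\}$. Backward induction therefore yields

$$
e_n(\rho)+h(\rho)=H_n(\rho)-nV=\min_{0\le\tau\le n}E_\rho\,[S_\tau+W_{n-\tau}]. \tag{6}
$$

For $n\ge1$, replacing corresponds to $\tau=0$ and producing to $\tau\ge1$.

Call $\theta$ *periodic* if $\theta R<C$ and, for some $N\ge1$,

$$
a:=V-C\alpha_{N-1}>0,\qquad b:=C\beta_N-V>0. \tag{7}
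$$

The next two lemmas describe value iteration at nonperiodic and periodic parameters.

**LEMMA 4.2** *If $\theta$ is not periodic, then $M_n-m_n\to0$.*

PROOF. If $\theta R\ge C$, then (4), Lemma 4.1(a) and (F1) give $0\le e_n\le P^ne_0\le C(1-\theta)^n/\theta$. So assume $\theta R<C$, and let $N\ge1$ be least with $\alpha_N\ge\rho^*$; it exists by (F2).

We claim that $\beta_N\le\rho^*$. Otherwise $C\beta_N>V$, and both successors $T_k(\alpha_{N-1})$ exceed $\rho^*$. Then $C\alpha_{N-1}-V=h(\alpha_{N-1})<0$, and $\theta$ would be periodic.

Call $\rho\to\rho'$ an *optimal step* if either $\rho\le\rho^*$ and $\rho'\in\{T_0(\rho),T_1(\rho)\}$, or $\rho\ge\rho^*$ and $\rho'=\theta$. The path $\alpha_0\to\dots\to\alpha_N\to\theta$ is a loop of $N+1$ optimal steps.

There is also a loop of $N+2$ optimal steps. The points $\gamma_i=T_1^{N-i}(\beta_i)$ satisfy $\gamma_0\ge\rho^*\ge\gamma_N$, so $\gamma_{i-1}\ge\rho^*\ge\gamma_i$ for some $1\le i\le N$. Starting from $\theta$, apply $T_0$ $i$ times and then $T_1$. The path is below $\rho^*$ before step $N$ and equals $\gamma_i\le\rho^*$ at step $N$. At step $N+1$ it equals $T_1^{N-i+1}(\beta_i)\ge\gamma_{i-1}\ge\rho^*$, and it can then return to $\theta$.

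By (F2), every $\rho$ leads to $\theta$ in a bounded number of optimal steps. Every large integer is a sum of terms $N+1$ and $N+2$. Hence there is a $K$ such that every $\rho$ leads to $\theta$ in exactly $K$ optimal steps. For an optimal step and $i\ge n$, (4) gives

$$
M_n-e_{i+1}(\rho)\ge(1-q)\big(M_n-e_i(\rho')\big).
$$

Applying this $K$ times, starting from a maximizer of $e_{n+K}$, we obtain

$$
M_n-M_{n+K}\ge(1-q)^K(M_n-W_{n+1})\ge0 .
$$

Thus $W_n\to M:=\lim M_n$.

Fix $0<\varepsilon\le C-V$. Since $W_n\ge0$ and $W_n\to M$, for large $n$ we have $W_{n-i}\ge M-\varepsilon-\varepsilon i$ for all $0\le i\le n$. Then (6) gives

$$
e_n(\rho)\ge M-\varepsilon+w(\rho,V+\varepsilon)-w(\rho,V).
$$

As $w$ is uniformly continuous, $m_n\to M$. ■

For periodic $\theta$, set $\ell=N+1$ and $\varphi(m)=\max\{bm,-am\}$, and define on the integers

$$
\omega(n)=\min\{\varphi(m):m\equiv n \bmod \ell\}.
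$$

Explicitly, $\omega$ has period $\ell$, and $\omega(n)=\min\{bn,\,a(\ell-n)\}$ for $0\le n\le\ell$. Like $\varphi$, it is subadditive, and its increments lie in $[-a,b]$.

**LEMMA 4.3** *If $\theta$ is periodic, then for each $n\ge0$ the sequence $W_{n+k\ell}$ decreases to $\omega(n)$ as $k\to\infty$.*

PROOF. Let $\xi_0=\theta$. By (F3) and (7), $C\xi_j-V$ is at most $-a$ for $j<N$ and at least $b$ for $j\ge N$. Hence

$$
S_\tau-S_N\ge\varphi(\tau-N)\ge\omega(\tau+1)\ge0 .
$$

In particular $h(\theta)=E_\theta S_N$, and (6) becomes

$$
W_{n+1}=\min_{0\le\tau\le n}E_\theta\,[S_\tau-S_N+W_{n-\tau}]. \tag{8}
$$

Induction and subadditivity give $W_n\ge\omega(n)$. The choice $\tau=N$ gives $W_{n+\ell}\le W_n$. So $\overline W(n)=\lim_kW_{n+k\ell}$ exists, has period $\ell$, and satisfies $\overline W(0)=0$.

Now take $\tau=N+1$ if the first $N$ signals are all $0$, and $\tau=N$ otherwise. If $p>0$ is the probability of that event, (8) gives in the limit

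$$
\overline W(n+1)\le(1-p)\overline W(n+1)+p\big(b+\overline W(n)\big),
$$

that is, $\overline W(n+1)\le\overline W(n)+b$. Taking instead $\tau=N-1$ if the first $N-1$ signals are all $1$, and $\tau=N$ otherwise, gives $\overline W(n-1)\le\overline W(n)+a$. Thus $\overline W\le\varphi$, and by periodicity $\overline W\le\omega$. ■

**REMARK 4.1** Periodic parameters exist. Take $C=20$, $R=21$, $q=3/5$ and $\theta=3/4$, so that $\beta_1=11/12$. For $\xi_0=\theta$ we have $C\xi_0-18=-3$, and $C\xi_j-18\ge1/3$ for $j\ge1$. Hence $F(18)=0$ and $V=18$, and (7) holds with $N=1$, $a=3$, $b=1/3$. By Lemma 4.3, $e_n(\theta)$ has the two limit points $0$ and $1/3$. This contradicts the convergence asserted in [11, Lemma 4.2].

The oscillation nevertheless does no lasting harm.

**LEMMA 4.4** *Let $\theta_0$ be periodic. Along any sample path on which $\hat\theta_t\to\theta_0$, the NVI adaptive policy eventually replaces exactly every $\ell$ periods.*

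PROOF. Condition (7) holds, with the same $N$, on a compact neighbourhood of $\theta_0$ in $\Theta$. There $W_n$ and $\omega(n)$ are continuous in $\theta$, so by Dini's theorem the convergence in Lemma 4.3 is uniform. In particular, $W_t$ and $W_{t+1}$ evaluated at $\hat\theta_t$ are within $o(1)$ of $\omega(t)$ and $\omega(t+1)$ evaluated at $\theta_0$. Unless stated otherwise, all quantities below are evaluated at $\theta_0$, and $t$ is large.

Put $\eta_t=\omega(t+1)-\omega(t)$. This takes finitely many values, all in

$$
[-a,b]=[C\alpha_{N-1}-V,\;C\beta_N-V].
$$

Let $j$ be the number of consecutive production periods immediately before $t$. By (F2) and continuity,

$$
\hat\rho_t\le\alpha_j+o(1)\ \text{ if }j<N,\qquad \hat\rho_t\ge\beta_{\min\{j,N+1\}}-o(1)\ \text{ if }j\ge N .
$$

We apply (6) with $n=t+1$, $\rho=\hat\rho_t$ and parameter $\hat\theta_t$.

*Suppose the policy replaces and $j<N$.* Then $\tau=0$ is no worse than $\tau=1$, so $W_{t+1}\le C\hat\rho_t-V+W_t$ at $\hat\theta_t$. Hence $\eta_t\le C\alpha_j-V+o(1)$. By (F3), this forces

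$$
j=N-1\quad\text{and}\quad\eta_t=-a. \tag{9}
$$

*Suppose the policy produces and $j\ge N$.* Then some $\tau\ge1$ is no worse than $\tau=0$. Since $\beta_{N+1}>\beta_N$, we have $T_0(\hat\rho_t)\ge\beta_N$ at $\hat\theta_t$, and so $\xi_i\ge\beta_N$ for all $i\ge1$. Therefore, still at $\hat\theta_t$,

$$
W_{t+1}\ge E_{\hat\rho_t}\big[C\hat\rho_t-V+b(\tau-1)+\omega(t+1-\tau)\big]\ge C\hat\rho_t-V+\omega(t).
$$

Hence $\eta_t\ge C\beta_{\min\{j,N+1\}}-V-o(1)$. By (F3), this forces

$$
j=N\quad\text{and}\quad\eta_t=b. \tag{10}
$$

By (10), replacements occur infinitely often. Let $r<r'$ be consecutive late replacement times. By (9), (10) and the periodicity of $\omega$, there are three possibilities:

- $r'=r+\ell$, and then $\omega(r')=\omega(r)$;
- $r'=r+\ell-1$ with $\eta_{r'}=-a$, and then $\omega(r')=\omega(r)+a$;
- $r'=r+\ell+1$ with $\eta_{r'-1}=b$, and then $\omega(r')=\omega(r)+b$.

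Since $\omega$ is bounded, the last two occur only finitely often. ■

The main result follows.

**THEOREM** *Consider the model of Section 2, with $q\in(1/2,1)$, $\Theta\subset(0,1)$ compact, and costs $0<C<R$ continuous in $\theta$. Suppose that $\hat\theta_t\to\theta_0$ w.p.1 under the NVI adaptive policy. Then, for every $\rho_0$, this policy is average cost optimal, and its average cost is $V(\theta_0)$.*

PROOF. Evaluate $V$, $h$ and $\Phi$ at $\theta_0$. By the definition of $\Phi$, every policy satisfies

$$
E\sum_{t<n}\hat c(\rho_t,u_t)=nV+h(\rho_0)-Eh(\rho_n)+\sum_{t<n}E\,\Phi(\rho_t,u_t).
$$

Since $h$ is bounded and $\Phi\ge0$, every policy has $J\ge V$. It remains to show that $E\,\Phi(\rho_t,u_t)\to0$ under the NVI adaptive policy.

Suppose $\theta_0$ is not periodic. The span $s_n(\theta)=M_n-m_n$ is continuous in $\theta$ and nonincreasing in $n$. Displaying the parameter in $\Phi$, we get from (5), w.p.1 and for every $n$,

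$$
\limsup_{t\to\infty}\Phi(\hat\rho_t,u_t;\hat\theta_t)\le\lim_{t\to\infty}s_n(\hat\theta_t)=s_n(\theta_0).
$$

The right side tends to $0$ by Lemma 4.2. As $\Phi$ is bounded and uniformly continuous in $(\rho,\theta)$, Lemma 3.1 gives $E\,\Phi(\rho_t,u_t)\to0$.

Suppose $\theta_0$ is periodic. Then $\alpha_{N-1}<V/C\le\rho^*$. Also $\rho^*\le\beta_N$, because all terms $C\xi_j-V$ are positive when $\xi_0=\beta_N$, so that $h(\beta_N)=0$. By Lemma 4.4 and (F3), w.p.1 the policy eventually produces only when $\rho_t\le\alpha_{N-1}$ and replaces only when $\rho_t\ge\beta_N$. By Lemma 4.1(b), $\Phi(\rho_t,u_t)=0$ for all large $t$. Bounded convergence completes the proof. ■

**REMARK 4.2** We have followed equations (1) and (5) of [11], in which replacement resets $\rho$ to $\theta$. Parts of the text of [11] suggest a reset to $0$ instead. The proof applies to that convention as well. Replace $\theta$ by $0$ wherever it denotes the reset point, replace the condition $\theta R<C$ by $\theta(R-C)<C$, and put $\Lambda_t=0$ just after a replacement, when $\rho_t=\hat\rho_t=0$. Under either convention, the step from $\hat\rho_t$ to $\hat\rho_{t+1}$ may use $\hat\theta_{t+1}$ in place of $\hat\theta_t$, with no other change.

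## 5. Conclusions

For the two-state replacement model with a compact parameter set in (0,1) and strongly consistent estimates, the optimality of the NVI adaptive policy follows from one stopping problem and one dichotomy. Either value iteration converges, and its monotone error bound absorbs the variation of the estimates, or it has an explicit periodic limit, and the policy eventually replaces at the optimal age.

The dichotomy uses the ordering of a one-dimensional conditional probability. We do not know whether the NVI policy remains optimal, without an aperiodicity assumption, for machines with more than two states.
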